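\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\pr}{pr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Direct Proof of Convergence for the Point Process Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Counting the events of a temporal point process in a sliding window provides a way to sample from a discrete distribution. Stewart and Sahani established this for every multivariate count distribution with downward-closed support, using a limit of Gibbs samplers and the ergodic theory of Harris chains. We give a short proof of their theorem in its full generality. The intensities of the sampler telescope along each path, turning the likelihood of the arrivals into a likelihood of the departures. One elementary inequality then shows that the total variation distance to equilibrium decreases to zero. Beyond basic measure theory, we use only the standard formula for the likelihood of a point process.
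\end{abstract}

\maketitle

\section{Introduction}

Discrete distributions known only up to a constant are usually sampled by running a stochastic process until it is close to equilibrium. In continuous time, that process is most often a Markov jump process \citep{power2019}. An alternative is to run a temporal point process and record how many events each component has produced during the last \(m\) units of time. \cite{buesing2011} introduced this idea for binary variables as a model of neural computation, and \cite{stewart2026} extended it to general counts and to a large family of time- and history-dependent intensities.

Here, we give a direct proof of the main theorem of \cite{stewart2026}. The target is a probability mass function
\begin{equation}\label{eqn:mass}
    \pi(y) = \frac{f(y)}{Z\,y_1!\cdots y_d!}\quad(y \in \mathbb{Z}^d_{\geq 0})\,,
\end{equation}
where \(Z\) is a normalizing constant and \(f\geq0\) has downward-closed support: if \(f(y)>0\), then \(f(y')>0\) whenever \(0\leq y'\leq y\) componentwise. The theorem asserts that the window counts of the sampler converge in distribution to \(\pi\).

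The original proof is the only one we know of in this generality. It builds a sequence of Gibbs samplers from conditional Janossy densities and shows that their intensities converge in \(L^1_{\mathrm{loc}}\). It then transfers stationarity to the limit by a functional limit theorem and the continuous mapping theorem, and concludes by Harris recurrence. We need none of these steps, as we work with the likelihood of the sampler itself. We do retain two of its ingredients: the equilibrium density of the window, and the observation that the window can always empty.

The sampler can also be read as a system of infinite-server queues with deterministic service times. When the arrival rates depend only on the queue lengths and \(\pi\) has finite mean, stationarity of \(\pi\) is an instance of insensitivity; see Theorem 2 of \cite{zachary2007}. That result does not cover rates that depend on the arrival times, nor does it address convergence.

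Our argument adapts two classical ideas. The first is to verify an equilibrium by guessing the reversed dynamics, which is known as Kelly's lemma \citep{kelly1979}; see \cite{faggionato2009} for path reversal in piecewise-deterministic processes. \cite{stewart2026} identify the reversed intensities of their sampler, together with an instantaneous balance equation, as consequences of their theorem. We instead prove a balance equation for whole paths first and deduce the theorem from it. The second idea is Doeblin's: two distributions move closer together when both send mass to a common state. General theorems of this kind are discussed by \cite{diaconis1997} and \cite{kulik2015}, but we prove the little that we need.

\section{Preliminaries}

A point is a pair \((r,i)\), consisting of a time \(r\in\mathbb{R}\) and a component \(i\in\{1,\dots,d\}\). A configuration \(x\) is a finite set of points, and \(\kappa(x)\in\mathbb{Z}_{\geq0}^d\) denotes its vector of counts on the \(d\) components. We write \(x\cap A\) for the points of \(x\) with times in \(A\). For a bounded interval \(A\), let \(\Omega(A)\) be the space of configurations with times in \(A\), equipped with the measure
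\begin{equation*}
    \int_{\Omega(A)} F(x)\,\mathrm{d}x = F(\varnothing) + \sum_{n=1}^\infty\frac{1}{n!}\sum_{i_1,\dots,i_n}\int_{A^n}F(\{(r_1,i_1),\dots,(r_n,i_n)\})\,\mathrm{d}r_1\cdots\mathrm{d}r_n\,.
\end{equation*}
Densities and null sets refer to this measure, and relations between densities are understood to hold almost everywhere. The empty configuration has mass one, so such relations always hold at \(\varnothing\). If \(A\) is split into two intervals, the measure on \(\Omega(A)\) is the product of the measures for the two pieces.

Consider Borel rates \(\alpha_i(r,x)\in[0,\infty)\), defined for \(r\in A\) and \(x\in\Omega(A)\). We call them \emph{forward} if they depend on \(x\) only through its points strictly before \(r\), and \emph{backward} if they depend on \(x\) only through its points strictly after \(r\). In either case their likelihood is
\begin{equation}\label{eqn:likelihood}
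    \ell(x) = \exp\Biggl(-\int_A\sum_{i=1}^d\alpha_i(r,x)\,\mathrm{d}r\Biggr)\prod_{(r,i)\in x}\alpha_i(r,x)\,,
\end{equation}
with \(\exp(-\infty)=0\).

As in \cite{stewart2026}, point processes are taken to be locally finite. As usual for a process specified by conditional intensities, its points arrive one at a time. The one result we quote is the likelihood formula: if, given its history before \(A\), such a process has the forward rates \(\alpha_i\) as its conditional intensities on \(A\), then its configuration on \(A\) has conditional density \(\ell\). See Section 7.3 of \cite{daley2003}, or Proposition 3.1 of \cite{rasmussen2018}.

For rates that are not known to come from a locally finite process, the following familiar bound remains true. We include its short proof in Appendix~\ref{app:mass}.
\begin{lemma}\label{lem:mass}
    For any forward or backward rates, \(\int_{\Omega(A)}\ell(x)\,\mathrm{d}x\leq1\).
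\end{lemma}

\section{Convergence of the point process sampler}

Fix \(m>0\) and let \(M(t)=(t-m,t]\). For a \(d\)-component point process \(T\) on \(\mathbb{R}_{\geq0}\) and a time \(t\geq m\), the state is \(Q(t)=T\cap M(t)\) and the count vector is \(S(t)=\kappa(Q(t))\). Their left-continuous versions \(Q^-(t)\) and \(S^-(t)\) use the window \([t-m,t)\). We denote the standard basis vectors of \(\mathbb{R}^d\) by \(e_1,\dots,e_d\).

Let \(g\geq0\) be a Borel function of configurations with three properties. It is periodic, meaning that it is unchanged when \(m\) is added to the time of any one point. Its support is downward closed, meaning that \(g(x)>0\) implies \(g(x')>0\) for all \(x'\subseteq x\). Lastly, for every count vector \(y\) and every \(t\), its Lebesgue integral over the \(y_1+\dots+y_d\) point times, each ranging over \(M(t)\), equals \(1\). \cite{stewart2026} also take \(g\) to be left-continuous, which we will not need.

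\begin{theorem}[\citealp{stewart2026}]\label{thm:sampler}
    Let \(Q^-(m)\) have any distribution for which \(f(S^-(m))g(Q^-(m))>0\) almost surely. If \(T\) has conditional intensities
    \begin{equation*}
        \lambda_i^*(t)=\frac{f(S^-(t)+e_i)}{f(S^-(t))}\,\frac{g(Q^-(t)\cup\{(t,i)\})}{g(Q^-(t))}\quad(i=1,\dots,d)
    \end{equation*}
    for all \(t\geq m\), then \(S(t)\) converges in distribution to \(\pi\) as \(t\uparrow\infty\).
\end{theorem}

\begin{proof}
    Let \(w(x)=f(\kappa(x))g(x)/Z\). By \eqref{eqn:mass} and the normalization of \(g\), this is a probability density on each \(\Omega(M(t))\), under which the counts have distribution \(\pi\). We show that the total variation distance between this density and the law of \(Q(t)\) tends to zero.

    Write \(x_r=x\cap(r-m,r)\) and \(\lambda_i(r,x)=w(x_r\cup\{(r,i)\})/w(x_r)\), with \(0/0=0\). By downward closure, the numerator vanishes whenever the denominator does. Together with periodicity, this gives
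    \begin{equation}\label{eqn:ends}
        w(x_r\cup\{(r,i)\})=\lambda_i(r,x)\,w(x_r)=w(x_r\cup\{(r-m,i)\})\,.
    \end{equation}
    We have \(\lambda_i^*(r)=\lambda_i(r,T)\) except at the isolated times when a point leaves the window. These exceptions affect the likelihood only on a null set.

    \medskip\noindent\emph{Step 1: the intensities telescope.}
    Fix \(m\leq s<t\). For \(x\in\Omega((s-m,t])\), let \(V(x)=\exp(-\int_s^t\sum_i\lambda_i(r,x)\,\mathrm{d}r)\) and
    \begin{equation*}
        L(x)=V(x)\prod_{\substack{s<r\leq t\\(r,i)\in x}}\lambda_i(r,x)\,,\qquad
        \bar{L}(x)=V(x)\prod_{\substack{s<r\leq t\\(r-m,i)\in x}}\lambda_i(r,x)\,.
    \end{equation*}
    The first product runs over arrivals to the window, and the second over departures from it. Now \(\lambda_i(r,x)\) depends only on points strictly between \(r-m\) and \(r\), so it is both a forward rate at time \(r\) and a backward rate at time \(r-m\). Hence, with \(x\cap M(s)\) held fixed, \(L\) is a forward likelihood on \((s,t]\). With \(x\cap M(t)\) held fixed, \(\bar{L}\) is a backward likelihood on \((s-m,t-m]\).

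    We claim that, outside the null set where two point times differ by \(0\) or \(m\),
    \begin{equation}\label{eqn:balance}
        w(x\cap M(s))\,L(x)=w(x\cap M(t))\,\bar{L}(x)\,.
    \end{equation}
    To see this, omit the common factor \(V(x)\), keep \(x\) fixed, and let \(t\) increase from \(s\). The two sides start out equal. When a point \((r,i)\) enters the window, \eqref{eqn:ends} shows that both sides are multiplied by \(\lambda_i(r,x)\). When a point \((r-m,i)\) leaves, \eqref{eqn:ends} shows that a factor \(\lambda_i(r,x)\) moves from \(w\) into the product on the right, so neither side changes. This proves \eqref{eqn:balance}.

    \medskip\noindent\emph{Step 2: the distance to equilibrium does not increase.}
    For integrable \(u\geq0\) on \(\Omega(M(s))\), define a function \(Pu\) on \(\Omega(M(t))\) by integrating out the departed points:
    \begin{equation*}
        Pu(q)=\int_{\Omega((s-m,t-m])}u((z\cup q)\cap M(s))\,L(z\cup q)\,\mathrm{d}z\,.
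    \end{equation*}
    Then
    \begin{equation}\label{eqn:operator}
        \int Pu\leq\int u\qquad\textrm{and}\qquad Pw\leq w\,.
    \end{equation}
    The first inequality is Lemma~\ref{lem:mass} applied to \(L\). For the second, \eqref{eqn:balance} gives \(Pw(q)=w(q)\int\bar{L}(z\cup q)\,\mathrm{d}z\), and we apply Lemma~\ref{lem:mass} to \(\bar{L}\).

    By the likelihood formula, \(Q(t)\) has a probability density \(u_t\) for every \(t\geq2m\), whatever the initial distribution, and \(u_t=Pu_s\) for \(2m\leq s<t\). For \(c\geq1\), define
    \begin{equation*}
        D_c(t)=\int(u_t-cw)_+\,,
    \end{equation*}
    so that \(D_1(t)\) is the total variation distance of interest. Let \(v_+\) and \(v_-\) be the positive and negative parts of \(u_s-cw\). By \eqref{eqn:operator}, \(u_t-cw\leq Pv_+-Pv_-\), and therefore \((u_t-cw)_+\leq Pv_+-\min(Pv_+,Pv_-)\). Integrating, and keeping only the contribution of \(\varnothing\) to the minimum, we obtain
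    \begin{equation}\label{eqn:decrease}
        D_c(t)\leq D_c(s)-\min(Pv_+(\varnothing),Pv_-(\varnothing))\,.
    \end{equation}
    In particular, every \(D_c\) is non-increasing on \([2m,\infty)\).

    \medskip\noindent\emph{Step 3: the distance tends to zero.}
    Take \(s\in\{2m,3m,\dots\}\) and \(t=s+m\). Then \(Pu(\varnothing)=\int au\), where
    \begin{equation*}
        a(q)=\exp\Biggl(-\int_s^{s+m}\sum_{i=1}^d\lambda_i(r,q)\,\mathrm{d}r\Biggr)\quad(q\in\Omega(M(s)))
    \end{equation*}
    is the probability that the window following \(q\) is empty. The next lemma is an application of Fubini's theorem, written out in Appendix~\ref{app:void}.
    \begin{lemma}\label{lem:void}
        For almost every \(q\in\Omega(M(s))\), \(a(q)>0\).
    \end{lemma}

    Suppose that \(D_1\) decreases to a limit \(\delta>0\). Almost surely \(w(Q(2m))>0\), since \(w\) is positive initially, points arrive only where their intensity is positive, and departures preserve positivity. Dominated convergence therefore provides \(c\geq1\) with \(D_c(2m)\leq\delta/4\). Lemma~\ref{lem:void} then provides \(\varepsilon>0\) such that \(B=\{a<\varepsilon\}\) satisfies \(c\int_Bw\leq\delta/4\). By periodicity, the same \(\varepsilon\) serves for every \(s\in\{2m,3m,\dots\}\). Thus
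    \begin{equation*}
        \int_Bu_s\leq D_c(s)+c\int_Bw\leq\frac{\delta}{2}\qquad\textrm{and}\qquad\int_Bw\leq\frac{\delta}{2}\,.
    \end{equation*}
    Now let \(v_+\) and \(v_-\) be the positive and negative parts of \(u_s-w\). Each has integral \(D_1(s)\geq\delta\). As \(v_+\leq u_s\) and \(v_-\leq w\), each has mass at least \(\delta/2\) outside \(B\), so \(Pv_\pm(\varnothing)=\int av_\pm\geq\varepsilon\delta/2\). By \eqref{eqn:decrease},
    \begin{equation*}
        D_1(s+m)\leq D_1(s)-\varepsilon\delta/2\quad(s=2m,3m,\dots)\,,
    \end{equation*}
    which contradicts \(D_1\geq0\). Hence \(\lvert\pr(S(t)=y)-\pi(y)\rvert\leq D_1(t)\to0\) for every \(y\).
\end{proof}

The balance behind the proof can be seen explicitly in the smallest case with interacting points.

\begin{example}[A Single Binary Variable]
    Let \(d=m=1\) and \(g\equiv1\), with \(f(0)=1\), \(f(1)=\rho>0\), and \(f=0\) otherwise. Points then arrive at rate \(\rho\) while the window is empty, and at no other time. The probability that the next window is empty is \(\exp(-\rho)\) if the current window is empty, and \(\exp(-\rho b)\) if it holds a point of age \(b\). For \(t=s+1\), we find
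    \begin{equation*}
        Pw(\varnothing)=\frac{1}{1+\rho}\biggl(\exp(-\rho)+\int_0^1\rho\exp(-\rho b)\,\mathrm{d}b\biggr)=w(\varnothing)\,.
    \end{equation*}
    The term in parentheses is the total mass of the backward likelihood \(\bar{L}\).
\end{example}

\section{Discussion}

The proof gives slightly more than the theorem states. The whole configuration in the window approaches equilibrium in total variation, and it does so monotonically in continuous time from \(2m\) onwards. If \(a\geq\varepsilon\) wherever \(w>0\), then \eqref{eqn:decrease} gives \(D_1(s+m)\leq(1-\varepsilon)D_1(s)\). This is the geometric rate obtained from Doeblin's condition in the revised version of \cite{stewart2026}.

Much of the economy comes from never having to establish stationarity, since the inequality \(Pw\leq w\) is enough. We therefore need not ask whether the backward rates define a non-explosive process, and we need no bound on the intensities and no moments of \(\pi\). Local finiteness of \(T\) itself is a standing assumption, here as in the original theorem, and it is what ensures that each \(u_t\) has total mass one.

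\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

\setcounter{lemma}{0}
\begin{lemma}[Restated]
    For any forward or backward rates, \(\int_{\Omega(A)}\ell(x)\,\mathrm{d}x\leq1\).
\end{lemma}

\begin{proof}
    Reflecting time if necessary, assume that the rates are forward and that \(A=(s,t]\). We show by induction on \(n\), for all intervals and rates at once, that \(\int_{\#x\leq n}\ell\leq1\). For \(n=0\) this says that \(\ell(\varnothing)\leq1\). Let \(h(r)=\sum_i\alpha_i(r,\varnothing)\) and \(H(r)=\int_s^rh\). If the earliest point of \(x\) is \((r,i)\), then \eqref{eqn:likelihood} is \(\alpha_i(r,\varnothing)\exp(-H(r))\) times a forward likelihood for the remaining points on \((r,t]\). The induction hypothesis gives
    \begin{equation*}
        \int_{\#x\leq n+1}\ell(x)\,\mathrm{d}x\leq\exp(-H(t))+\int_s^th(r)\exp(-H(r))\,\mathrm{d}r\,.
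    \end{equation*}
    If \(H(t)<\infty\), the right side equals \(1\). Otherwise it is the supremum of \(1-\exp(-H(r))\) over those \(r\) with \(H(r)<\infty\), which is at most \(1\). Letting \(n\uparrow\infty\) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:void}}\label{app:void}

\begin{lemma}[Restated]
    For almost every \(q\in\Omega(M(s))\), \(a(q)>0\).
\end{lemma}

\begin{proof}
    For \(p\in\Omega(M(s))\), let \(I(p)=\sum_i\int_{M(s)}w(p\cup\{(r,i)\})\,\mathrm{d}r\). Each \(q_r\) is a subset of \(q\), so \eqref{eqn:ends} gives
    \begin{equation*}
        \int_s^{s+m}\sum_{i=1}^d\lambda_i(r,q)\,\mathrm{d}r\leq\sum_{p\subseteq q,\;w(p)>0}\frac{I(p)}{w(p)}\,.
    \end{equation*}
    By Fubini's theorem, \(\int_{\#p=n}I(p)\,\mathrm{d}p=(n+1)\int_{\#x=n+1}w(x)\,\mathrm{d}x\leq n+1\) for every \(n\geq0\), so \(I\) is finite almost everywhere. The preimage of a Lebesgue null set under a coordinate projection is null. Hence, for almost every \(q\), \(I(p)\) is finite for each of the finitely many \(p\subseteq q\), and the displayed sum is finite.
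\end{proof}

\end{document}
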